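# A Short Proof of a Complete Test for the Identifiability of Causal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl asserted that four graphical conditions are necessary and sufficient for the action calculus to identify the effect of one variable on a set of variables. The necessity half of that theorem is false, so the theorem cannot be proved as printed. We give a short proof of the known correct criterion. It covers arbitrary sets of actions, can be tested in polynomial time, and yields a closed-form expression for every identifiable effect. The proof uses one separation lemma and one parity construction. We also prove that the four original conditions are sufficient, and show by example that they are not necessary.

## 1 Introduction

Suppose an analyst holds the records of a hospital, together with a diagram showing which quantities influence which. Some of the factors that guided the physicians were never recorded. Asked what would happen if a treatment were imposed, the analyst should return one of two things: a formula in the recorded quantities, or two accounts of the hospital that fit the same records and predict different outcomes.

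Theorem 2 of [Galles and Pearl, 1995] was meant to decide when a formula can be derived. It lists four conditions and states that the action calculus reduces $P(y|\hat x)$ to observed quantities exactly when one of them holds. **The "only if" part is false.** The incompleteness of the criterion was shown in [Tian and Pearl, 2003]; see also [Huang and Valtorta, 2006, footnote 2]. Section 4 gives explicit counterexamples and proves the "if" part.

Our main task is therefore to prove the corrected theorem. It provides all that the original was meant to provide: a necessary and sufficient graphical condition, a polynomial-time test, and a closed-form answer.

The corrected statement is known. It is due to [Shpitser and Pearl, 2006] and [Huang and Valtorta, 2006, 2008], and the main ingredients used below also have earlier sources.

- The factorization in Lemma 2 is from [Tian and Pearl, 2003].
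- Removing one node at a time is the *fixing* operation of [Richardson *et al.*, 2023]. Its relation to Rule 2, and the fact that it gets stuck at a hedge, are noted in [Shpitser, 2023], which is the closest presentation to ours.
- Hedges, and the use of parity to refute identifiability, are from [Shpitser and Pearl, 2006].
- Enlarging the state space of a counterexample is a familiar device [Huang and Valtorta, 2008]. For recent work on extending small counterexamples, see [arXiv:2612.11242].

What we contribute is a shorter route through these ideas. Shpitser and Pearl verify a seven-line recursive algorithm. Huang and Valtorta (2006) derive the factorization from the calculus by an induction with several separation arguments, and import nonidentifiability from separate work. Shpitser (2023) likewise quotes nonidentifiability.

Here every inference needed for the main theorem is an instance of Lemma 1, and no theorem on the order of fixing is required. The converse is one system of equations, evaluated at two values of a parameter. That system is strictly positive as written, a requirement whose importance is stressed in [Kivva *et al.*, 2022]. It needs no induction, no minimal subgraph, and no case analysis of how the paths to $Y$ meet the hedge. We quote only the soundness of the three rules and the standard description of $d$-separation by walks.

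## 2 Notation and Technical Background

### 2.1 Diagrams, theories, and identifiability

A *diagram* $G$ is a directed acyclic graph on a finite set $V$ of observed variables, together with some *arcs* $A\leftrightarrow B$. As in [Galles and Pearl, 1995], an arc stands for an unobserved common cause $A\leftarrow U\to B$.

A *causal theory* for $G$ makes each observed variable a function of its parents, observed or not, and of a private disturbance. The unobserved variables and disturbances are mutually independent. Observed variables have finite domains, and a function may ignore some of its arguments. The action $do(X=x)$ replaces the equations of $X$ by constants, and $P(y|\hat x)$ denotes the resulting distribution of $Y$.

**Definition 1** $P(y|\hat x)$ is *identifiable* if any two theories for $G$ with the same strictly positive distribution on $V$ agree on $P(y|\hat x)$.

Positivity of $P(v)$ implies that, under any action, the remaining variables have a positive distribution. Indeed, disturbances that produce $v$ still produce $v$ when some variables are held at their values in $v$. All conditional probabilities below are therefore defined.

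### 2.2 Action calculus

A *walk* is a path that may repeat nodes and edges. An interior occurrence of a node is a *collider* if both adjacent edges point into it. A walk is *open given $Z$* if its colliders lie in $Z$ and its other interior nodes lie outside $Z$. For disjoint sets $A,B,Z$, the $d$-separation $(A\perp B\mid Z)_G$ holds exactly when no walk from $A$ to $B$ is open given $Z$ [Shachter, 1998].

An overline in a subscript of $G$ deletes the arrows entering a set, including those from unobserved variables. An underline deletes the arrows leaving it.

**Theorem 1** [Pearl, 1995] *For disjoint $X,Y,Z,W\subseteq V$, every positive theory for $G$ satisfies:*

**Rule 1** $P(y|\hat x,z,w)=P(y|\hat x,w)$ if $(Y\perp Z\mid X,W)_{G_{\overline X}}$.

**Rule 2** $P(y|\hat x,\hat z,w)=P(y|\hat x,z,w)$ if $(Y\perp Z\mid X,W)_{G_{\overline X\underline Z}}$.

**Rule 3** $P(y|\hat x,\hat z,w)=P(y|\hat x,w)$ if $(Y\perp Z\mid X,W)_{G_{\overline X\,\overline{Z(W)}}}$.

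*Here $Z(W)$ consists of the nodes of $Z$ that have no descendant in $W$ in $G_{\overline X}$.*

**Definition 2** An expression is *reducible* if these rules, together with marginalization, conditioning and the chain rule, turn it into a hat-free expression in observed variables.

Reducibility is the sense in which Theorem 2 of Galles and Pearl uses the word "identifiable".

## 3 A Complete Graphical Criterion

The *components* of a set $S\subseteq V$ are its connected pieces under the arcs that have both ends in $S$. We call $S$ *connected* if it has one component. A *descendant of $W$ within $S$* is a node reached from $W$ by a directed path of positive length inside $S$.

Fix disjoint sets $X,Y\subseteq V$. Let $D$ consist of $Y$ and all observed nodes that have a directed path to $Y$ containing no node of $X$. In particular $D\cap X=\emptyset$.

**Definition 3** A node $W\in S$ is *removable from $S$* if none of its descendants within $S$ lies in its own component of $S$.

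**Definition 4** A *hedge* is a component $C$ of $D$ together with a connected set $F\supsetneq C$ such that every node of $F\setminus C$ has a child in $F$.

**The test.** For each component $C$ of $D$, start from $S=V$. As long as some node of $S\setminus C$ is removable from $S$, delete one such node. The test *succeeds* if, for every $C$, it ends with $S=C$.

**Theorem 2** *Whatever choices are made in the test, the following are equivalent:*

1. *The test succeeds.*
2. *$P(y|\hat x)$ is reducible.*
3. *$P(y|\hat x)$ is identifiable.*
4. *There is no hedge.*

**Proof of Theorem 2**

We show $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$. The implication $2\Rightarrow3$ follows from Theorem 1.

### 3.1 Success gives a formula ($1\Rightarrow 2$)

Fix a configuration $v$ of $V$, and let lower-case letters denote its restrictions. Write $P_S$ for the distribution of $S$ when all of $V\setminus S$ is held at its values in $v$. Thus $P_V$ is the observed distribution.

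**Lemma 1**

*(a) If $N\subseteq S$ and no arrow goes from $S\setminus N$ to $N$, then Rule 3 gives $P_S(n)=P_N(n)$.*

*(b) Let $A,N,B$ partition $S$. If no arrow goes from $A$ to $N\cup B$, and no component of $S$ meets both $A$ and $B$, then Rule 2 gives $P_S(a|n,b)=P_{S\setminus B}(a|n)$.*

**Proof** (a) Once the arrows entering $V\setminus N$ are deleted, the nodes of $S\setminus N$ are isolated.

(b) Delete the arrows entering $V\setminus S$ and those leaving $B$. Suppose some walk from $A$ to $B$ is open given $N\cup(V\setminus S)$, and take a shortest one. Its interior avoids $A\cup B$, so its observed interior nodes are conditioned on and must be colliders. They lie in $N$, since no arrow enters $V\setminus S$.

No edge of this walk points out of an observed node. The interior ones are colliders, the last has no outgoing arrows, and the first has no arrow to $N\cup B$. The walk therefore consists of arcs inside $S$, so one component meets both $A$ and $B$, a contradiction. □

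**Lemma 2** *The calculus derives*

$$P(y|\hat x)=\sum_{d\setminus y}\ \prod_{C}P_C(c),\tag{1}$$

*where $C$ ranges over the components of $D$.*

**Proof** Every observed parent of a node of $D$ lies in $D\cup X$. So Lemma 1(a) gives $P(d|\hat x)=P_{V\setminus X}(d)=P_D(d)$.

List $V$ as $V_1,V_2,\dots$ with parents before children, and put $S^i=S\cap\{V_1,\dots,V_i\}$. If $V_i$ lies in the component $C$ of $D$, then

$$P_D(v_i|d^{i-1})=P_{D^i}(v_i|d^{i-1})=P_{C^i}(v_i|c^{i-1})=P_C(v_i|c^{i-1}).$$

The outer equalities follow from Lemma 1(a). The middle one is Lemma 1(b) with $A=\{V_i\}$, $N=C^{i-1}$ and $B=D^i\setminus C$. Multiplying over $V_i\in D$ gives $P_D(d)=\prod_C P_C(c)$. Now sum over $D\setminus Y$. □

**Lemma 3** *If $P_S$ is reducible and $W$ is removable from $S$, then $P_{S\setminus\{W\}}$ is reducible.*

**Proof** Let $A$ be the set of descendants of $W$ within $S$, and let $N=S\setminus(A\cup\{W\})$. No arrow goes from $A\cup\{W\}$ to $N$, or from $A$ to $W$. By Lemma 1(a), both $P_{S\setminus\{W\}}(n)$ and $P_S(n)$ equal $P_N(n)$. Lemma 1(b) applies with $B=\{W\}$, because $W$ is removable. Hence

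$$P_{S\setminus\{W\}}(n,a)=P_S(n)\,P_S(a|n,w).\tag{2}$$

□

If the test succeeds, Lemma 3 carries reducibility from $P_V$ to each $P_C$. Lemma 2 then reduces $P(y|\hat x)$. Variables outside $X\cup D$ that remain free in the result may be given any values.

### 3.2 Failure gives a hedge ($4\Rightarrow 1$)

Suppose the test for $C$ stops at $F\ne C$. Each node of $F\setminus C$ then has a descendant within $F$ that lies in the same component of $F$. In particular it has a child in $F$. Passing repeatedly to such a descendant must end in $C$, by acyclicity. As $C$ is connected, so is $F$. Thus $(C,F)$ is a hedge.

### 3.3 A hedge gives two theories ($3\Rightarrow 4$)

Let $(C,F)$ be a hedge. In this subsection $i,j$ denote observed nodes. Choose

- a child $s(j)\in F$ of each $j\in F\setminus C$;
- a child $t(j)\in D$ of each $j\in D\setminus Y$.

The set $F$ meets $X$. Otherwise, following $s$ would lead every node of $F$ to $C$ without touching $X$. Then $F$ would be a connected subset of $D$ larger than the component $C$.

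**The construction.** Sums of bits are taken modulo 2. A *biased bit* has distribution $p(0)=2/3$, $p(1)=1/3$. For $K\in\{C,F\}$ we define a theory $T_K$ from the following independent bits: a fair bit on each arc inside $K$, a private fair bit at each node outside $K$, a private biased bit $e_i$ at every node, and one more biased bit $\rho$, private to a chosen node of $C$.

For $i\notin K$, let $r_i$ be its private fair bit. For $i\in K$, let $r_i$ be the sum of the bits on its arcs inside $K$, with $\rho$ added at the chosen node.

The variable at node $i$ is a pair of bits $(\alpha_i,\beta_i)$, given by

$$\alpha_i=r_i+\sum_{j\in K\setminus C:\ s(j)=i}\alpha_j,\tag{3}$$

$$\beta_i=e_i+\mathbf 1_{i\in C}\,\alpha_i+\sum_{j\in D\setminus Y:\ t(j)=i}\beta_j.\tag{4}$$

After (3) is substituted into (4), each node depends only on its parents and its private bits. So $T_K$ is a theory for $G$.

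Summing (3) over $K$ and (4) over $D$, and cancelling the terms that occur on both sides, gives

$$\sum_{C}\alpha_i=\sum_{K}r_i,\tag{5}$$

$$\sum_{Y}\beta_i=\sum_{C}\alpha_i+\sum_{D}e_i.\tag{6}$$

**The theories agree on observations.** Each arc has two ends, so $\sum_K r_i=\rho$. Flipping the bits along a path of arcs in $K$ flips $r$ at the two ends of the path and nowhere else. A coordinate of $r$ outside $K$ can be flipped alone. These flips preserve probability. Since $K$ is connected, they link any two vectors with the same sum over $K$. Therefore

$$P(r)=2^{1-|V|}\,p\Big(\sum_K r_i\Big).\tag{7}$$

By acyclicity, (3) is a bijection between $r$ and $\alpha$. So (5) and (7) give

$$P(\alpha)=2^{1-|V|}\,p\Big(\sum_C\alpha_i\Big),$$

which is positive and does not depend on $K$.

Given $\alpha$, (4) is a bijection between $e$ and $\beta$ that does not involve $K$, and $e$ is independent of $\alpha$. So $P(\beta|\alpha)$ is also positive and does not depend on $K$. Hence $T_C$ and $T_F$ have the same strictly positive observed distribution.

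**The theories disagree on the action.** Apply any action $do(X=x)$. The equations of $D$ are untouched, so (6) still holds.

In $T_C$ we still have $\alpha_i=r_i$ on $C$. Thus $\sum_Y\beta_i=\rho+\sum_D e_i$ is a sum of $|D|+1$ independent biased bits. It equals $0$ with probability $\frac12(1+3^{-|D|-1})$.

In $T_F$, summing (7) over a coordinate in $F\cap X$ shows that $(r_i)_{i\notin X}$ is uniform. The surviving equations (3) map this vector bijectively to $(\alpha_i)_{i\notin X}$, which is therefore uniform and independent of $e$. By (6), $\sum_Y\beta_i$ equals $0$ with probability $\frac12$.

So $P(y|\hat x)$ differs in the two theories. This completes the proof of Theorem 2. □

## 4 Remarks on the Four Conditions

Now let $X$ be a single variable. The conditions of [Galles and Pearl, 1995] are listed below. The auxiliary sets are observed, and are disjoint from each other and from $\{X\}\cup Y$.

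1. No directed path leads from $X$ to $Y$.
2. $(X\perp Y)_{G_{\underline X}}$.
3. For some $B$, $(X\perp Y\mid B)_{G_{\underline X}}$ and $P(b|\hat x)$ is reducible.
4. For some $Z_1$ and $Z_2$:
   - (a) $Z_2$ contains no descendant of $X$;
   - (b) every directed path from $X$ to $Y$ meets $Z_1$;
   - (c) $(Y\perp Z_1\mid Z_2)_{G_{\overline X\underline{Z_1}}}$;
   - (d) $(X\perp Z_1\mid Z_2)_{G_{\underline X}}$.

**Theorem 3** *Each of the four conditions implies that $P(y|\hat x)$ is reducible.*

**Theorem 4** *There is a diagram with four observed variables in which $P(y|\hat x)$ is reducible and all four conditions fail.*

**Proof of Theorem 3**

- **Condition 1**: Rule 3 gives $P(y|\hat x)=P(y)$.
- **Condition 2**: Rule 2 gives $P(y|\hat x)=P(y|x)$.
- **Condition 3**: Conditioning on $B$ and applying Rule 2 gives $P(y|\hat x)=\sum_b P(y|x,b)P(b|\hat x)$.
- **Condition 4**: By (a) and Rule 3, and by (d) and Rule 2, we have $P(z_1,z_2|\hat x)=P(z_2)P(z_1|x,z_2)$. It remains to reduce $P(y|\hat x,z_1,z_2)$, which takes four steps.

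By (a), a walk that starts with an arrow out of $X$ and has all its colliders in $Z_2$ must be directed. We use this in steps (ii) and (iii).

(i) $P(y|\hat x,z_1,z_2)=P(y|\hat x,\hat z_1,z_2)$ by Rule 2. In $G_{\overline X\underline{Z_1}}$ a walk open given $X,Z_2$ cannot visit $X$, so (c) applies.

(ii) $P(y|\hat x,\hat z_1,z_2)=P(y|\hat z_1,z_2)$ by Rule 3. In $G_{\overline{Z_1}\,\overline X}$, a walk from $X$ to $Y$ that is open given $Z_1,Z_2$ avoids $Z_1$ and starts with an arrow out of $X$. It is therefore directed, contrary to (b).

(iii) $P(x'|\hat z_1,z_2)=P(x'|z_2)$ by Rule 3. Take a shortest walk from $X$ to $Z_1$ in $G_{\overline{Z_1(Z_2)}}$ that is open given $Z_2$. It visits $X$ only once, so by (d) it starts with an arrow out of $X$, and is therefore directed. By (a) its last node belongs to $Z_1(Z_2)$. But the arrows entering that set have been deleted.

(iv) $P(y|x',\hat z_1,z_2)=P(y|x',z_1,z_2)$ by Rule 2. Take a walk from $Z_1$ to $Y$ in $G_{\underline{Z_1}}$ that is open given $X,Z_2$. If it avoids $X$, it violates (c). Otherwise its first visit to $X$ is a collider, and the part up to that visit violates (d).

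Expanding the right side of (ii) over the values $x'$ of $X$, we obtain

$$P(y|\hat x)=\sum_{z_1,z_2}P(z_2)P(z_1|x,z_2)\sum_{x'}P(x'|z_2)P(y|x',z_1,z_2).\qquad\square$$

**Proof of Theorem 4**

We use the "napkin" diagram [Pearl and Mackenzie, 2018]:

$$W\to Z\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y.$$

The arrow $X\to Y$ violates Conditions 1 and 4(b). The path $X\leftarrow Z\leftarrow W\leftrightarrow Y$ violates Condition 2, and also Condition 3 with $B=\emptyset$. Any nonempty $B\subseteq\{W,Z\}$ contains $W$ or a descendant of $W$, and so unblocks $X\leftrightarrow W\leftrightarrow Y$. Thus all four conditions fail. Nevertheless,

$$P(y|\hat x)=P(y|\hat x,\hat z)=P(y|x,\hat z)=\frac{\sum_w P(w)P(x,y|w,z)}{\sum_w P(w)P(x|w,z)}.$$

The first equality is Rule 3, since $Z$ is isolated in $G_{\overline X\,\overline Z}$. The second is Rule 2, since in $G_{\overline Z\underline X}$ the only path from $X$ to $Y$ passes through the childless collider $W$. The third follows from (2), because $Z$ is removable from $V$. □

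**Remark**: This derivation is of the kind that Case IB of the original proof sketch claims to exclude. The node $W$ blocks the back-door paths from $Z$, yet no set blocks those from $X$.

**Remark**: Forbidding quotients in derivations would not rescue the original statement. Consider

$$X\to M_1\to M_2\to M_3\to Y,\qquad X\to M_3,\qquad X\leftrightarrow Y,\qquad M_2\leftrightarrow Y.$$

Condition 1 fails, and the arc $X\leftrightarrow Y$ defeats Conditions 2 and 3. Condition 4 would force $Z_2=\emptyset$ and $M_3\in Z_1$. Then (c) is violated by $M_2\leftrightarrow Y$ if $M_2\in Z_1$, and by $M_3\leftarrow M_2\leftrightarrow Y$ otherwise.

Yet, with $m=(m_1,m_2,m_3)$, Rule 2 gives $P(m|\hat x)=P(m|x)$, and

$$P(y|\hat x,m)=P(y|\hat x,\hat m_1,m_2,\hat m_3)=P(y|\hat m_1,m_2,\hat m_3)=\sum_{x'}P(x')P(y|x',m).$$

Rule 2 adds and later removes the hats on $M_1$ and $M_3$, because all their parents are given. Rule 3 deletes $\hat x$, because $X$ has no children in $G_{\overline{M_1M_3}}$. In that graph every path from $X$ to an $M_i$ has a collider at $Y$, so Rules 1 and 3 give $P(x'|\hat m_1,m_2,\hat m_3)=P(x')$.

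## 5 Complexity Analysis

Let $E$ be the set of arrows and arcs. The set $D$ and its components are found by graph search. Deciding whether a node is removable takes two searches, one along arrows and one along arcs. There are at most $|V|$ components, at most $|V|$ deletions for each, and at most $|V|$ candidates for each deletion. The test therefore runs in time $O(|V|^3(|V|+|E|))$.

When the test succeeds, it returns equation (1) together with at most $|V|^2$ instances of (2), each defining one distribution from the preceding one. This is a closed-form expression for $P(y|\hat x)$, of polynomial size when repeated subexpressions are shared. These bounds concern producing the expression, not evaluating its sums.

## 6 Conclusions

The four conditions of Galles and Pearl are sufficient but not necessary. The broader claim of their paper is correct: identifiability can be decided in polynomial time, with a closed-form answer whenever one exists. This holds for sets of actions as well as for single actions. One procedure establishes both directions, since each node it removes supplies a line of the formula, and any set at which it gets stuck supplies two positive theories that no observation can tell apart.
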